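# HYPERCONTRACTIVITY OF THE BERNSTEIN–DURRMEYER OPERATORS AND POLYNOMIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* The mean of Ciesielski's density estimator of degree $m\ge1$ is the Bernstein–Durrmeyer polynomial $R_mf$ of the density $f$. For $1<p\le q<\infty$ it is shown that $R_m$ is a contraction of $L^p[0,1]$ into $L^q[0,1]$ if and only if $(p-1)/(q-1)\ge m^2/(m+2)^2$. The exact range is also found for the two factors of $R_m$, which map functions to Bernstein coefficients and back, and for all symmetric beta weights. The proof compares de Casteljau's algorithm at the points $x$ and $1-x$. Applications are given to the estimator on cubes of any dimension, to de la Vallée Poussin means on spheres, and to $SU(2)$ coherent states.

**1. Introduction.** Let $I=[0,1]$, let $m\ge1$ be an integer, and write
$$N_{i,m}(x)=\binom mi x^i(1-x)^{m-i},\qquad i=0,\dots,m.$$
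Fix $a>0$, and let $\mu$ be the probability measure on $I$ with density proportional to $(x(1-x))^{a-1}$. The estimators require only the Lebesgue measure, $a=1$; other values occur in Section 5. Put
$$\pi_{i,m}=\int N_{i,m}\,d\mu,\qquad M_{i,m}=N_{i,m}/\pi_{i,m}.$$
For $a=1$ we have $\pi_{i,m}=1/(m+1)$. For real functions on $I$ and for vectors $u,w\in\mathbb R^{m+1}$ we write
$$(f,g)=\int fg\,d\mu,\qquad (u,w)_m=\sum_{i=0}^m\pi_{i,m}u_iw_i.$$
The norms $\|f\|_p$ and $\|w\|_p$ refer to the same probability measures, and $p'=p/(p-1)$. Powers and logarithms of vectors are taken coordinatewise. We study the operators
$$A_mf=\big((M_{i,m},f)\big)_{i=0}^m,\qquad B_mw=\sum_{i=0}^m w_iN_{i,m},\qquad R_m=B_mA_m.$$
The last one is the Bernstein–Durrmeyer operator (see [9], [4]). The following facts are elementary.

1° $A_m$ and $B_m$ are positive, they preserve constants, and $(B_mw,f)=(w,A_mf)_m$.

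2° $\mu$ is invariant under $x\mapsto1-x$, $\;N_{i,m}(1-x)=N_{m-i,m}(x)$, and $\pi_{i,m}=\pi_{m-i,m}$.

3° $M_{i,m}\,d\mu$ is the beta distribution with parameters $i+a$ and $m-i+a$. Its mean is $t_{i,m}=(i+a)/(m+2a)$.

4° If $e(x)=2x-1$ and $e_m=(2i/m-1)_{i=0}^m$, then
$$B_me_m=e,\qquad A_me=\lambda e_m,\qquad\text{where}\quad \lambda=\frac m{m+2a}.$$

5° $N_{j,m}(y)N_{i,m}(x)\ge N_{j,m}(x)N_{i,m}(y)$ for $i<j$ and $x<y$.

De Casteljau's algorithm starts from $w_i^{(0)}=w_i$ and forms the rows
$$w_i^{(k+1)}(x)=(1-x)w_i^{(k)}(x)+xw_{i+1}^{(k)}(x),\qquad i=0,\dots,m-k-1.\tag{1.1}$$
For any numbers $u_0,\dots,u_{n+1}$ we have
$$\sum_{i=0}^{n}\big((1-x)u_i+xu_{i+1}\big)N_{i,n}(x)=\sum_{i=0}^{n+1}u_iN_{i,n+1}(x).\tag{1.2}$$
Consequently,
$$w_i^{(k)}(x)=\sum_{j=0}^kw_{i+j}N_{j,k}(x),\qquad w_0^{(m)}=B_mw.\tag{1.3}$$

Ciesielski [8] built a density estimator from the kernel of $R_m$. He used the fact that $R_m$ is a contraction of $L^2$ in its analysis, and the algorithm (1.1) in its evaluation. We ask how much integrability this smoothing gains at no cost in norm: *for which $q>p$ is $R_m$ a contraction of $L^p$ into $L^q$?* The answer comes from the same algorithm. For $1<p\le q<\infty$ we prove that
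$$\|A_m\|_{p\to q}=1\iff\|B_m\|_{p\to q}=1\iff p-1\ge\lambda(q-1),$$
$$\|R_m\|_{p\to q}=1\iff p-1\ge\lambda^2(q-1),$$
and that in these ranges only constants are extremal. Outside these ranges the norms exceed $1$, and we do not compute them.

Conditions of this form are necessary for simple reasons, but they need not be sufficient. They are sufficient for the symmetric two-point space [5], for the Ornstein–Uhlenbeck semigroup [16], for the ultraspherical heat semigroups [14] and for the Poisson semigroup on spheres [3]. They may fail to be so for the erasure channel [15] and for reflection-symmetric chains with three states [7]. For a semigroup the problem reduces to a logarithmic Sobolev inequality [10], but this reduction is not available for the finite-rank operator $R_m$. The closest earlier result known to us is that of Mueller and Weissler [14]. It yields the statement on $R_m$ for $p\le2\le q$, and it is in turn a limiting case of our theorem; see Remark 3.6.

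As in [17] and [14], we show that a Lagrange equation has only constant solutions. For this we use the power iteration of Boyd [6] and the order preserved by totally positive kernels [11]. The new ingredients are the inequalities of Lemmas 2.8 and 2.10.

**2. Polynomial operators and log-concavity.** For positive vectors, or for positive continuous functions on $I$, we write $u\preceq w$ if $w/u$ is nondecreasing. A positive vector or positive continuous function is called *admissible* if it is nondecreasing and log-concave. For a vector this means that the ratios $w_{i+1}/w_i$ are at least $1$ and do not increase with $i$. Positive powers preserve both the order and admissibility.

The first lemma is classical [11].

LEMMA 2.1. *The operators $A_m$ and $B_m$ preserve the order $\preceq$.*

Proof. Write $N_i=N_{i,m}$ and $D_{ij}(x,y)=N_j(y)N_i(x)-N_j(x)N_i(y)$. Then
$$B_mw(y)B_mu(x)-B_mw(x)B_mu(y)=\sum_{i<j}(w_ju_i-w_iu_j)D_{ij}(x,y),$$
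$$(f,N_j)(g,N_i)-(f,N_i)(g,N_j)=\iint_{x<y}\big(f(y)g(x)-f(x)g(y)\big)D_{ij}(x,y)\,d\mu(x)\,d\mu(y).$$
Both assertions now follow from 5°.

LEMMA 2.2. *Let $(u_0,\dots,u_{n+1})$ be admissible, and let $t_0,\dots,t_n\in I$ be an arithmetic progression. Then the vector with coordinates $v_i=(1-t_i)u_i+t_iu_{i+1}$, $i=0,\dots,n$, is admissible.*

Proof. Monotonicity follows from $v_i\le u_{i+1}\le v_{i+1}$. Fix $i$ with $0<i<n$ and put $\tau=u_{i+1}/u_i$. Log-concavity gives $u_j\le u_i\tau^{j-i}$ for all $j$. Hence
$$v_j\le u_i\tau^{j-i}\big(1+t_j(\tau-1)\big),$$
with equality for $j=i$. The last factor is positive and affine in $j$, so $v_{i-1}v_{i+1}\le v_i^2$.

To measure the defect in Jensen's inequality we introduce, for $t\in I$ and $\tau\ge1$,
$$h(t,\tau)=\log(1-t+t\tau)-t\log\tau=\int_1^\tau\frac{t(1-t)(s-1)}{s(1-t+ts)}\,ds.\tag{2.3}$$
Thus, for $0<u\le v$,
$$\log\big((1-t)u+tv\big)=(1-t)\log u+t\log v+h(t,v/u).\tag{2.4}$$
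The integral in (2.3) shows that $h$ is nondecreasing in $\tau$. Since $(1-t+ts)-(t+(1-t)s)=(2t-1)(s-1)$, it also shows that
$$h(t,\tau)\le h(1-t,\sigma)\qquad\text{for }\tfrac12\le t\le1,\ \ 1\le\tau\le\sigma.\tag{2.5}$$
The inequality is strict if $\frac12<t<1$ and $\tau>1$.

For a positive continuous function $f$, and for a positive vector $w\in\mathbb R^{n+1}$ with $n\ge1$, define
$$S(f)=(\log f,e),\qquad S(w)=(\log w,e_n)_n.\tag{2.6}$$
By 2°, $S$ is unchanged when its argument is multiplied by a positive constant. Raising the argument to the power $r$ multiplies $S$ by $r$. For admissible $w$ we have
$$S(w)=\sum_{i>n/2}\pi_{i,n}\Big(\frac{2i}n-1\Big)\log\frac{w_i}{w_{n-i}}\ \ge\ \pi_{n,n}\log\frac{w_n}{w_0}\ \ge\ 0.\tag{2.7}$$

That $B_m$ preserves log-concavity is known (see e.g. [13]). We include the short argument in the next proof.

LEMMA 2.8. *If $w\in\mathbb R^{m+1}$ is admissible, then $B_mw$ is admissible and*
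$$S(B_mw)\le\lambda S(w).$$
*The inequality is strict unless $w$ is constant.*

Proof. Let $b=B_mw$. By Lemma 2.2, each row of the algorithm (1.1) is admissible for every $x\in I$. In particular,
$$b'=m\big(w_1^{(m-1)}-w_0^{(m-1)}\big)\ge0.$$
If $m=1$, then $b$ is affine and hence log-concave. If $m\ge2$, let $(u_0,u_1,u_2)$ be the row of index $m-2$ at the point $x$, and put $\delta=u_1-u_0$ and $\gamma=u_2-2u_1+u_0$. Then
$$b(x)=u_0+2x\delta+x^2\gamma,\qquad b'(x)=m(\delta+x\gamma),\qquad b''(x)=m(m-1)\gamma.$$
Therefore
$$\frac{b'(x)^2}{m^2}-\frac{b(x)b''(x)}{m(m-1)}=u_1^2-u_0u_2\ge0.$$
It follows that $bb''\le(b')^2$, so $b$ is admissible.

For $0\le k<m$ and $0\le i<m-k$ put
$$\tau_i^{(k)}(x)=w_{i+1}^{(k)}(x)\big/w_i^{(k)}(x).$$
These ratios are at least $1$ and are nonincreasing in $i$. They are also nonincreasing in $x$. Indeed, $(w_{i+j+1})_{j=0}^k\preceq(w_{i+j})_{j=0}^k$, so we may apply (1.3) and Lemma 2.1.

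We now follow the logarithm through the algorithm. Let
$$L_k(x)=\sum_{i=0}^{m-k}N_{i,m-k}(x)\log w_i^{(k)}(x),$$
so that $L_0=B_m(\log w)$ and $L_m=\log b$. By (1.1), (2.4) and (1.2),
$$J_k(x):=L_{k+1}(x)-L_k(x)=\sum_{i=0}^{m-k-1}N_{i,m-k-1}(x)\,h\big(x,\tau_i^{(k)}(x)\big).$$

Fix $k$ and $x\in(\frac12,1)$, and put $c_i=h\big(1-x,\tau_i^{(k)}(1-x)\big)$. Since $\tau_i^{(k)}(x)\le\tau_i^{(k)}(1-x)$, inequality (2.5) gives $h\big(x,\tau_i^{(k)}(x)\big)\le c_i$. The numbers $c_i$ are nonincreasing in $i$, so the polynomial with these Bernstein coefficients is nonincreasing on $I$. Thus
$$J_k(x)\le\sum_ic_iN_{i,m-k-1}(x)\le\sum_ic_iN_{i,m-k-1}(1-x)=J_k(1-x).\tag{2.9}$$
If $w$ is not constant, then $\tau_0^{(m-1)}(x)>1$ by (1.3), and (2.9) is strict for $k=m-1$.

By 2° and (2.9),
$$(J_k,e)=\int_{1/2}^1(2x-1)\big(J_k(x)-J_k(1-x)\big)\,d\mu(x)\le0,$$
with strict inequality for $k=m-1$ and nonconstant $w$. By 1° and 4°,
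$$(L_0,e)=(\log w,A_me)_m=\lambda S(w).$$
Since $S(b)=(L_0,e)+\sum_k(J_k,e)$, the lemma follows.

LEMMA 2.10. *If $f$ is admissible, then $A_mf$ is admissible and $S(A_mf)\le S(f)$.*

Proof. Let $X$ have distribution $\mu$, and let $K_n$ be the number of heads in the first $n$ tosses of a coin whose probability of heads is $X$. Then $P(K_n=i)=\pi_{i,n}$. Given the first $n$ tosses, $X$ has distribution $M_{K_n,n}\,d\mu$. By 3°, $(K_n)$ is a Markov chain whose transition operators $P_n\colon\mathbb R^{n+2}\to\mathbb R^{n+1}$ are
$$(P_nu)_i=(1-t_{i,n})u_i+t_{i,n}u_{i+1}.$$

Let $n\ge1$, let $u\in\mathbb R^{n+2}$ be admissible, and put $\tau_i=u_{i+1}/u_i$. By Lemma 2.2, $P_nu$ is admissible. By (2.4),
$$S(P_nu)=(P_n\log u,e_n)_n+\sum_{i=0}^n\pi_{i,n}\Big(\frac{2i}n-1\Big)h(t_{i,n},\tau_i).$$
Exchangeability of the tosses gives $E(K_n/n\mid K_{n+1})=K_{n+1}/(n+1)$. Hence the first term on the right is
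$$E\Big[\Big(\frac{2K_n}n-1\Big)\log u_{K_{n+1}}\Big]=S(u).$$
In the second term we pair each $i>n/2$ with $n-i$. For such $i$ we have $t_{i,n}>\frac12$, $\;t_{n-i,n}=1-t_{i,n}$ and $\tau_i\le\tau_{n-i}$. By (2.5), the second term is nonpositive. Thus $S(P_nu)\le S(u)$.

For $n>m$ consider the admissible vector $u^n=(f(i/n))_{i=0}^n$, and let $v^n=P_mP_{m+1}\cdots P_{n-1}u^n$. We have shown that $v^n$ is admissible and that $S(v^n)\le S(u^n)$. Since $K_n/n\to X$ almost surely, bounded convergence gives
$$v_i^n=E\big(f(K_n/n)\mid K_m=i\big)\to(A_mf)_i,\qquad S(u^n)=E\,(e\log f)(K_n/n)\to S(f).$$
The vector $A_mf$ is positive, so both assertions pass to the limit.

**3. Hypercontractivity of the polynomial operators.** For $p,q>1$ define a map on the positive vectors of $\mathbb R^{m+1}$ by
$$Uw=\Big(A_m\big[(B_mw)^{q-1}\big]\Big)^{1/(p-1)}.\tag{3.1}$$
This map is continuous and homogeneous of positive degree. By 2° it commutes with the reversal of coordinates. By Section 2 it preserves the order $\preceq$ and admissibility.

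PROPOSITION 3.2. *Let $p,q>1$ and $p-1\ge\lambda(q-1)$. If $w$ is positive and $Uw$ is proportional to $w$, then $w$ is constant.*

Proof. For admissible $u$, Lemmas 2.10 and 2.8 and (2.7) give
$$S(Uu)\le\frac{q-1}{p-1}\,S(B_mu)\le\frac{\lambda(q-1)}{p-1}\,S(u)\le S(u).$$
The second inequality is strict unless $u$ is constant.

The vector $w$ need not be admissible, but it is dominated by one that is. Choose $\tau\ge1$ not smaller than any of the ratios $w_{i+1}/w_i$, and let $u^0=(\tau^i)_{i=0}^m$. Let $u^{k+1}$ be the multiple of $Uu^k$ whose coordinate of index $0$ equals $1$. By induction, each $u^k$ is admissible and $w\preceq u^k$.

The sequence $S(u^k)$ is nonincreasing and nonnegative, so it has a limit $s$. By (2.7),
$$1\le u_i^k\le\exp\big(S(u^0)/\pi_{m,m}\big).$$
Hence a subsequence of $(u^k)$ converges to an admissible vector $u$ with $w\preceq u$. By continuity, $S(u)=s$ and $S(Uu)=s$. Therefore $u$ is constant, which means that $w$ is nonincreasing. The same argument applies to $w$ with its coordinates reversed, so $w$ is constant.

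THEOREM 3.3. *Let $a>0$, $m\ge1$ and $1<p\le q<\infty$. Then the following three statements are equivalent:*

(i) $\;p-1\ge\dfrac m{m+2a}\,(q-1)$;

(ii) $\;\|B_mw\|_q\le\|w\|_p$ *for all* $w\in\mathbb R^{m+1}$;

(iii) $\;\|A_mf\|_q\le\|f\|_p$ *for all* $f\in L^p(\mu)$.

*When they hold, equality in* (ii) *or* (iii) *occurs only for constants.*

Proof. Assume (i), and let $w$ maximize $\|B_mw\|_q$ on the compact set $\|w\|_p=1$. If $w$ had coordinates of both signs, we would have $|B_mw|<B_m|w|$ on $(0,1)$, contrary to maximality. We may therefore suppose that $w\ge0$.

Since $p,q>1$, both $\|B_mw\|_q^q$ and $\|w\|_p^p$ are continuously differentiable on $\mathbb R^{m+1}$. Lagrange's rule gives
$$A_m\big[(B_mw)^{q-1}\big]=c\,w^{p-1}$$
for some constant $c$. All coordinates on the left are positive. Hence $w$ is positive and $Uw$ is proportional to $w$. By Proposition 3.2, $w$ is constant. This proves (ii) and identifies its cases of equality.

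Conversely, for a bounded $g$ of mean zero with respect to a probability measure,
$$\|1+\varepsilon g\|_p=1+\tfrac12(p-1)\varepsilon^2\|g\|_2^2+O(\varepsilon^3).$$
By 1° and 4°, $\|e\|_2^2=(e_m,A_me)_m=\lambda\|e_m\|_2^2$. Applying (ii) to $w=1+\varepsilon e_m$ and letting $\varepsilon\to0$, we obtain (i).

By 1°, statement (iii) is the dual of (ii) with $(q',p')$ in place of $(p,q)$. Since $(q'-1)/(p'-1)=(p-1)/(q-1)$, it too is equivalent to (i).

Finally, suppose that (i) holds and $\|A_mf\|_q=\|f\|_p>0$. Choose $w$ with $\|w\|_{q'}=1$ and $(w,A_mf)_m=\|f\|_p$. Then
$$\|f\|_p=(B_mw,f)\le\|B_mw\|_{p'}\|f\|_p\le\|f\|_p.$$
So $w$ is extremal, whence $w=\pm1$ and $|(f,1)|=\|f\|_p$. As $p>1$, the function $f$ is constant.

In the notation of the proof of Lemma 2.10, Theorem 3.3 says that, for $p,q>1$, the inequality
$$E\,f(X)g(K_m)\le\|f(X)\|_p\,\|g(K_m)\|_q$$
holds for all $f,g$ exactly when $(p-1)(q-1)\ge\lambda$. The correlation of $X$ and $K_m$ is $\sqrt\lambda$. Thus the symmetric beta-binomial pair has the same range of exponents as the Gaussian pair with the same correlation.

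THEOREM 3.4. *Let $a>0$, $m\ge1$ and $1<p\le q<\infty$. The inequality $\|R_mf\|_q\le\|f\|_p$ holds for all $f\in L^p(\mu)$ if and only if*
$$p-1\ge\Big(\frac m{m+2a}\Big)^2(q-1).$$
*In that case equality occurs only for constants.*

Proof. Suppose that the condition holds, and define $r$ by $(r-1)^2=(p-1)(q-1)$. Both pairs $(p,r)$ and $(r,q)$ satisfy (i) of Theorem 3.3. Hence
$$\|R_mf\|_q\le\|A_mf\|_r\le\|f\|_p,$$
and the last inequality is strict for nonconstant $f$. Necessity follows from $R_m(1+\varepsilon e)=1+\varepsilon\lambda e$ and the expansion used above.

Let $l_k$ be the orthonormal polynomials for $\mu$. It is known (see [9], [4]) that
$$R_ml_k=\lambda_{k,m}l_k,\qquad\lambda_{k,m}=\prod_{j=0}^{k-1}\frac{m-j}{m+2a+j}.\tag{3.5}$$

Remark 3.6. Define the heat semigroup by $H_tl_k=e^{-tk(k+2a-1)}l_k$. The theorem of [14] states that $H_t$ is a contraction of $L^p$ into $L^q$ when $p-1\ge e^{-4at}(q-1)$.

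Choose $t$ with $e^{-2at}=\lambda$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $(m-j)/(m+2a+j)\le\lambda^{(j+a)/a}$ for $j<m$, and so $\lambda_{k,m}\le e^{-tk(k+2a-1)}$. Thus $R_m=H_sCH_{t-s}$ for $0\le s\le t$, where $C$ is a contraction of $L^2$. This gives the inequality of Theorem 3.4 for $p\le2\le q$. The argument is tied to $L^2$: the operator $C$ is self-adjoint, fixes $1$ and $e$, and is not the identity, so it is not positivity preserving.

In the other direction, (3.5) shows that $R_m^{[mt]}f\to H_tf$ as $m\to\infty$ for every polynomial $f$. Iterating Theorem 3.4, whose proof does not use [14], we recover the theorem of [14] for all $1<p\le q<\infty$.

Remark 3.7. The symmetry of the weight cannot be dropped. For a beta weight with unequal parameters we have $\int l_1^3\,d\mu\ne0$. If $R_ml_1=\lambda l_1$ and $q-1=\lambda^{-2}$, then
$$\|R_m(1+\varepsilon l_1)\|_q-\|1+\varepsilon l_1\|_2=\tfrac16(q-1)(q-2)\lambda^3\varepsilon^3\int l_1^3\,d\mu+O(\varepsilon^4),$$
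which is positive for small $\varepsilon$ of a suitable sign. This is the usual third-moment obstruction (cf. [7]).

**4. The estimators.** In this section $a=1$, so that $\lambda=m/(m+2)$. For $x,y\in I^d$ put
$$R_m(x,y)=\prod_{k=1}^d\ \sum_{i=0}^mM_{i,m}(x_k)N_{i,m}(y_k),$$
and denote by $R_m$ also the operator with this symmetric kernel. For independent observations $X_1,\dots,X_n$ with density $f$ on $I^d$ let
$$f_{m,n}(x)=\frac1n\sum_{j=1}^nR_m(X_j,x).\tag{4.1}$$
This is a polynomial density, and $Ef_{m,n}=R_mf$ for every $n$.

For $d=1$, (4.1) is the estimator of [8]. In that case $f_{m,n}=B_m\hat w$, where $\hat w_i=n^{-1}\sum_jM_{i,m}(X_j)$. If $1<p\le q<\infty$ and $p-1\ge\lambda(q-1)$, then Theorem 3.3 gives, for every sample,
$$\|f_{m,n}\|_q\le\|\hat w\|_p,\qquad\|f_{m,n}-Ef_{m,n}\|_q\le\|\hat w-E\hat w\|_p.$$

The exact constant $1$ in Theorem 3.4 is what allows the dimension to be arbitrary.

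MAIN THEOREM. *Let $m\ge1$ and $1<p\le q<\infty$. The following four statements are equivalent:*

(i) $\;(m+2)^2(p-1)\ge m^2(q-1)$;

(ii) $\;\|R_mf\|_q\le\|f\|_p$ *for all* $f\in L^p(I)$;

(iii) *there is a constant $C$ such that $\|Ef_{m,n}\|_q\le C\|f\|_p$ for every $d$ and every density $f\in L^p(I^d)$;*

(iv) *there is a constant $C$ such that $\|Ef_{m,n}\|_q\le C\|f\|_q^{q'/p'}$ for every $d$ and every density $f\in L^q(I^d)$.*

*When they hold, one may take $C=1$.*

Proof. The implication (i) ⇒ (ii) is Theorem 3.4. The remaining steps follow standard lines.

To obtain (iii) from (ii), we prove $\|R_mf\|_q\le\|f\|_p$ on $I^d$ by induction on $d$. Write the points of $I^d$ as $(x,y)\in I\times I^{d-1}$, and let $g$ be the result of applying $R_m$ to $f$ in the variable $y$. By (ii), Minkowski's integral inequality and the induction hypothesis,
$$\|R_mf\|_q\le\big\|\,\|g\|_{L^p(dx)}\big\|_{L^q(dy)}\le\big\|\,\|g\|_{L^q(dy)}\big\|_{L^p(dx)}\le\|f\|_p.$$

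For a density, Hölder's inequality gives $\|f\|_p\le\|f\|_q^{q'/p'}$. Hence (iii) implies (iv) with the same constant.

Assume (iv). Let $(X,Y)$ have density $R_m(x,y)$ on $I^d\times I^d$. The pairs $(X_k,Y_k)$ of coordinates are independent and identically distributed, with uniform marginals. For $l_1=\sqrt3\,e$ we have $E\,l_1(X_k)l_1(Y_k)=\lambda$ by 4°. Fix $s,t>0$, and put
$$G_s=\Big\{x\in I^d:\ \sum_{k=1}^dl_1(x_k)\ge s\sqrt d\Big\}.$$
For large $d$ let $f$ be the uniform density on $G_s$, so that $\|f\|_q=|G_s|^{-1/q'}$. By Hölder's inequality and (iv),
$$P(X\in G_s,\ Y\in G_t)=|G_s|\int_{G_t}R_mf\le C\,|G_s|^{1/p}\,|G_t|^{1/q'}.$$
Let $d\to\infty$. The central limit theorem gives, for standard normal variables $\xi,\eta$ with correlation $\lambda$,
$$P(\xi\ge s,\ \eta\ge t)\le C\exp\Big(-\frac{s^2}{2p}-\frac{t^2}{2q'}\Big).$$

Now replace $(s,t)$ by $(us,ut)$, and bound the left side from below by the probability of the unit square with lower left corner $(us,ut)$. Taking logarithms, dividing by $u^2$ and letting $u\to\infty$, we find that
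$$\frac{s^2-2\lambda st+t^2}{1-\lambda^2}\ge\frac{s^2}p+\frac{t^2}{q'}\qquad\text{for all }s,t>0.$$
The discriminant condition for this inequality is
$$(p-1+\lambda^2)(q'-1+\lambda^2)\ge\lambda^2pq'.$$
It reduces to $(p-1)(q'-1)\ge\lambda^2$, which is (i).

As a consequence we obtain a lower bound for the risk which holds for every density, sample size and dimension.

COROLLARY 4.2. *Let $m\ge1$, $1<q<\infty$ and*
$$\theta=\frac{qm^2}{qm^2+4m+4}.$$
*For all $n$ and $d$ and every density $f\in L^q(I^d)$,*
$$\|Ef_{m,n}\|_q\le\|f\|_q^\theta,\qquad E\|f-f_{m,n}\|_q\ge\|f\|_q-\|f\|_q^\theta.$$
*The first inequality fails for every smaller exponent, even if a constant factor independent of $d$ and $f$ is allowed.*

Proof. For $p=1+\lambda^2(q-1)$ we have $q'/p'=\theta$. Smaller positive exponents correspond to smaller values of $p>1$, and $\|f\|_q\ge1$ for every density. The assertions on the first inequality therefore follow from the equivalence of (i) and (iv). The second inequality follows from
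$$E\|f-f_{m,n}\|_q\ge\|f-Ef_{m,n}\|_q\ge\|f\|_q-\|Ef_{m,n}\|_q.$$

Note that $1-\theta\ge4/(qm+4)$. Hence, whatever the sample size, a relative risk bound $E\|f-f_{m,n}\|_q\le\varepsilon\|f\|_q$ with $0<\varepsilon<1$ requires
$$qm+4\ge\frac{4\log\|f\|_q}{-\log(1-\varepsilon)}.$$

**5. Operators on spheres and on matrices.** Let $\sigma$ be the uniform probability measure on the sphere $S^d\subset\mathbb R^{d+1}$, $d\ge1$. The de la Vallée Poussin means are
$$V_mf(x)=c_{m,d}\int_{S^d}\Big(\frac{1+x\cdot y}2\Big)^mf(y)\,d\sigma(y),$$
where $c_{m,d}$ is chosen so that $V_m1=1$. For $d=1$ these are the classical trigonometric means, and for $d=2$ the operator is the Berezin transform. Their connection with $R_m$ is known (cf. [4]).

We use the rearrangement inequality of Baernstein and Taylor [2]. If $k$ is bounded and nondecreasing on $[-1,1]$ and $f,g\ge0$, then
$$\iint k(x\cdot y)f(x)g(y)\,d\sigma(x)\,d\sigma(y)$$
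does not decrease when $f$ and $g$ are replaced by their equimeasurable rearrangements which are nondecreasing functions of the first coordinate.

COROLLARY 5.1. *Let $d,m\ge1$ and $1<p\le q<\infty$. Then $V_m$ is a contraction of $L^p(S^d)$ into $L^q(S^d)$ if and only if*
$$p-1\ge\Big(\frac m{m+d}\Big)^2(q-1).$$

Proof. The function $z(x)=(1+x_1)/2$ carries $\sigma$ to the measure $\mu$ with $a=d/2$. We first check that
$$V_m(F\circ z)=(R_mF)\circ z.\tag{5.2}$$
By density it suffices to take $F=l_k$. Then $F\circ z$ is a spherical harmonic, hence an eigenfunction of $V_m$, and $F$ is an eigenfunction of $R_m$ by (3.5). At the pole $x_1=1$ both sides of (5.2) equal $(M_{m,m},F)$. Since $l_k(1)\ne0$, the two eigenvalues agree.

By duality and the rearrangement inequality, the norm of $V_m$ from $L^p$ to $L^q$ is determined by functions of the form $F\circ z$. By (5.2) it equals the norm of $R_m$, and Theorem 3.4 applies.

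For the last application we identify $S^2$ with the extended complex plane. Then $d\sigma$ is $\pi^{-1}(1+|\zeta|^2)^{-2}$ times the area measure. The $SU(2)$ coherent states are the unit vectors $\kappa_\zeta\in\mathbb C^{m+1}$ with coordinates
$$\binom mi^{1/2}\bar\zeta^{\,i}(1+|\zeta|^2)^{-m/2},\qquad i=0,\dots,m.$$
For a complex matrix $H$ of order $m+1$ define
$$Q_H(\zeta)=\langle H\kappa_\zeta,\kappa_\zeta\rangle,\qquad\|H\|_p=\Big(\frac1{m+1}\operatorname{tr}|H|^p\Big)^{1/p}.$$
The Berezin–Lieb inequality (see [12]) gives $\|Q_H\|_p\le\|H\|_p$.

We need the following result of Abreu ([1], Theorem 1.2). Let $H\ge0$ have trace $1$, and let $H^\downarrow$ be the diagonal matrix carrying the eigenvalues of $H$ in nonincreasing order. Then, for every convex $\Phi$ on $I$,
$$\int\Phi(Q_H)\,d\sigma\le\int\Phi(Q_{H^\downarrow})\,d\sigma.$$

COROLLARY 5.3. *Let $m\ge1$ and $1<p\le q<\infty$. The inequality $\|Q_H\|_q\le\|H\|_p$ holds for all complex matrices $H$ of order $m+1$ if and only if*
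$$p-1\ge\frac m{m+2}\,(q-1).$$

Proof. The variable $x=|\zeta|^2/(1+|\zeta|^2)$ is uniformly distributed under $\sigma$. If $H$ is diagonal with entries $w_i$, then $Q_H(\zeta)=B_mw(x)$. For real diagonal matrices the assertion is therefore Theorem 3.3 with $a=1$, and this proves necessity.

Assume the condition. The quoted result with $\Phi(t)=t^q$, together with homogeneity, extends the inequality from diagonal matrices to all $H\ge0$. For general $H$, the singular value decomposition gives
$$|Q_H|\le\tfrac12\big(Q_{|H|}+Q_{|H^*|}\big).$$
Both $|H|$ and $|H^*|$ have the same $p$-norm as $H$, so the inequality follows.

By duality, the same condition is necessary and sufficient for the Toeplitz matrices
$$\mathcal T_f=(m+1)\int f(\zeta)\,\kappa_\zeta\kappa_\zeta^*\,d\sigma(\zeta)$$
to satisfy $\|\mathcal T_f\|_q\le\|f\|_p$ for all $f\in L^p(S^2)$.
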